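# On the Convergence Speed of Posterior Sampling for Countable Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior sampling, or stochastic model selection, predicts each symbol of a sequence with a single model drawn from the current posterior. For a countable class containing the true distribution, Poland proved that it converges with probability one if the prior has finite entropy. We show that this condition is also necessary, and we determine the worst-case total expected square loss for every prior. An explicit integral gives this loss within a factor of $4/3$, and also within an additive term equal to Solomonoff's bound for the Bayes mixture. For $N$ equal weights the loss is $\frac12\ln^2N+O(\ln N)$, and Bernoulli classes already force $\frac14\ln^2N$. Under the universal prior, posterior sampling fails to converge on almost every sequence that is not an atom of the true measure.

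## 1 Introduction

A learner who holds a posterior distribution can predict by drawing one model from it and following that model. This rule is known as the Gibbs algorithm, as posterior sampling, as stochastic model selection, and in decision problems as Thompson sampling. It is the third standard use of a posterior, besides averaging (the Bayes mixture) and maximizing (MAP, or two-part MDL). It is the natural choice when the posterior is accessible only through samples.

What does the random choice cost? We consider online prediction with a countable class that contains the true distribution, with prior weight $w_0$. The performance measure is the *total expected square loss*. If it is finite, then the predictions converge to the true probabilities with probability one.

For the first two methods the answer is known. The loss of the Bayes mixture is $O(\ln w_0^{-1})$ [Sol78, Hut01]. The loss of MDL is $O(w_0^{-1})$ [PH05], and Poland and Hutter [PH04] showed that Bernoulli classes attain this order.

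Posterior sampling is less well understood. If the true model is itself drawn from the prior, then the entropy $H(w)$ of the prior controls the average loss, by the information-theoretic arguments of [HKS94, RV16]. For a fixed true model, the main results are due to Poland [Pol06, Pol08]. He bounded the loss by means of an *entropy potential*, which is finite exactly if $H(w)$ is finite, and deduced almost sure convergence. Convergence in the mean needs no condition on the prior (compare [LLOH16]). Contraction rates for i.i.d. data, as in [Zha06], are at best of order $1/n$ and do not give a finite total. To our knowledge, two questions have remained open.

1. Is finite entropy necessary for almost sure convergence? Neither the mixture nor MDL needs it, and the universal prior of Algorithmic Information Theory does not have it.
2. How large is the worst-case loss for a given prior?

We answer both. Finite entropy is necessary. For the second question, cut all false weights down to a common ceiling, and let $\lambda(r)$ be the ceiling that leaves total weight $r$. With

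$$\Psi=\int_{w_0}^1\ln\frac{r}{\lambda(r)}\,\frac{dr}{r},$$

the worst-case loss $S^*(w)$ satisfies

$$\max\Big\{\tfrac12\Psi,\ \tfrac38\big(\Psi+\ln w_0^{-1}\big)\Big\}\ \le\ S^*(w)\ \le\ \tfrac12\big(\Psi+\ln w_0^{-1}\big).$$

The idea behind the lower bound comes from [PH04]. There, false Bernoulli parameters approach the true one geometrically. Each causes errors during its own range of sample sizes, while the closer ones cannot yet be told from the truth. So the false models *take turns*, and the costs of the turns add up. For MDL with equal weights, a turn costs a constant. We compute what it costs for posterior sampling, and then look for the most expensive order of turns. Lowering all heavy models gradually, in rotation, produces $\Psi$. The upper bound shows that no class can do much worse.

Section 2 contains the notation and three lemmata. The lower bounds are in Section 3. Section 4 proves the upper bound and the characterization of convergence. Section 5 evaluates the bounds for particular priors and compares them with the entropy potential. Section 6 deals with the universal prior, and Section 7 concludes.

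## 2 Entropy and Truncated Priors

Let $\mathcal X$ be a finite or countable alphabet. We write $x_{1:t}$ for the first $t$ symbols of a sequence, and $x\preceq y$ if the string $x$ is a prefix of $y$. A *class* is a finite or countable family $\nu_0,\nu_1,\ldots$ of at least two probability measures on $\mathcal X^\infty$. No independence or stationarity is assumed. Classification is included, since a fixed sequence of inputs turns each classifier into a measure on label sequences.

The prior weights $w_i>0$ sum to one, and $H(w)=\sum_iw_i\ln w_i^{-1}$. We label the models so that the true distribution is $\mu=\nu_0$, and abbreviate
$$L=\ln w_0^{-1}.$$
The Bayes mixture is $\xi=\sum_iw_i\nu_i$, and the posterior is $w_i(x)=w_i\nu_i(x)/\xi(x)$. For $\mu(x)>0$ we also use the *relative weights* and their sum,
$$u_i(x)=w_i\frac{\nu_i(x)}{\mu(x)},\qquad R(x)=\sum_iu_i(x)=\frac{\xi(x)}{\mu(x)}.$$
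Thus $u_0(x)=w_0$, $R(x)\ge w_0$, and $w_i(x)=u_i(x)/R(x)$. Under $\mu$, the process $R(x_{1:t})$ is a nonnegative supermartingale. Hence
$$\sup_tR(x_{1:t})<\infty\quad\text{with probability one.}\tag{1}$$
All martingale facts that we use can be found in [Wil91].

Having seen $x_{1:t}$, where $t\ge0$, the learner draws an index $J_t$ from the posterior and predicts $\nu_{J_t}(\cdot|x_{1:t})$. Given the data, the draws are independent. The square loss is
$$\ell(p,q)=\tfrac12\sum_{a\in\mathcal X}\big(p(a)-q(a)\big)^2,$$
which equals $(p(1)-q(1))^2$ for the binary alphabet. Let $\ell_t$ be the loss of the prediction with respect to $\mu(\cdot|x_{1:t})$. The total expected loss is
$$S=\sum_{t\ge0}\mathbf E\,\ell_t=\sum_x\mu(x)\sum_iw_i(x)\,\ell\big(\nu_i(\cdot|x),\mu(\cdot|x)\big).$$
Terms of weight zero are omitted throughout. We write $S^*(w)$ for the supremum of $S$ over all alphabets and all classes with prior $w$.

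Let $D$ be the Kullback-Leibler divergence. If $d$ is the total variation distance of $p$ and $q$, then the positive and the negative part of $p-q$ each have sum of squares at most $d^2$. So Pinsker's inequality gives
$$\ell(p,q)\le d^2\le\tfrac12D(p\|q).\tag{2}$$
Together with the following classical result, this bounds the loss of the Bayes mixture by $L/2$.

**Theorem 1** ([Sol78, Hut01]). $\ \sum_x\mu(x)\,D\big(\mu(\cdot|x)\,\|\,\xi(\cdot|x)\big)\le L$.

For a nonnegative vector $u$ with $0<|u|=\sum_iu_i<\infty$, define the unnormalized entropy
$$\mathcal H(u)=\sum_iu_i\ln\frac{|u|}{u_i}=|u|\,H(u/|u|).$$
By Gibbs' inequality, every probability vector $q$ satisfies
$$\mathcal H(u)\le\sum_iu_i\ln q_i^{-1}.\tag{3}$$

**Definition 2.** Let $\lambda^*=\max_{i\ge1}w_i$. The function
$$r(\lambda)=w_0+\sum_{i\ge1}\min\{w_i,\lambda\}$$
is a continuous increasing bijection from $[0,\lambda^*]$ to $[w_0,1]$. Denote its inverse by $\lambda(r)$. The *truncated prior* $u^r$ is given by $u^r_0=w_0$ and $u^r_i=\min\{w_i,\lambda(r)\}$ for $i\ge1$. Finally, let
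$$G(r)=\mathcal H(u^r)\qquad\text{and}\qquad\Psi=\int_{w_0}^1\ln\frac r{\lambda(r)}\,\frac{dr}r.$$

Note that $|u^r|=r$ and $G(1)=H(w)$. The integrand is positive, since $\lambda(r)<r$. Both $G$ and $\Psi$ may be infinite.

**Lemma 3.** *The following assertions hold.*

(i) $G(r)=\int_{w_0}^r\ln\frac s{\lambda(s)}\,ds$.

(ii) $\Psi=H(w)+\int_{w_0}^1G(r)\,r^{-2}\,dr$.

(iii) $H(w)\le\Psi\le H(w)/w_0$.

**Proof.** The function $r(\lambda)$ is absolutely continuous with derivative $\#\{i\ge1:w_i>\lambda\}$. Substituting $s=r(\lambda)$, we obtain
$$\int_{w_0}^r\ln\frac1{\lambda(s)}\,ds=\sum_{i\ge1}\int_0^{u_i^r}\ln\frac1\lambda\,d\lambda=\sum_{i\ge1}u_i^r\ln\frac1{u_i^r}+(r-w_0).$$
Adding $\int_{w_0}^r\ln s\,ds=r\ln r-w_0\ln w_0-(r-w_0)$ gives (i). Next, for $s\ge w_0$ we have
$$\frac1s\le1+\int_{w_0}^1\mathbf 1[s\le r]\,\frac{dr}{r^2},\quad\text{with equality if }s\le1.\tag{4}$$
Inserting this into the definition of $\Psi$ and using (i) and Tonelli's theorem gives (ii). Assertion (iii) follows from (i) with $r=1$, because $1\le1/s\le1/w_0$ on $[w_0,1]$. $\Box$

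The truncated prior has the largest entropy among all ways of reducing the false weights to a given total. Truncated weights occur for this reason in Poland's analysis of the entropy potential [Pol08]. We need a version for random weights, which may exceed the prior and are bounded by it only in expectation.

**Lemma 4.** *Let $w_0<r\le1$. Let $U$ be a random nonnegative vector with $U_0=w_0$, $|U|\le r$, and $\mathbf EU_i\le w_i$ for all $i\geq 1$. Then $\mathbf E\,\mathcal H(U)\le G(r)$.*

**Proof.** Write $\lambda=\lambda(r)$ and apply (3) with $q=u^r/r$. This gives
$$\mathcal H(U)\le w_0\ln\frac r{w_0}+\Big(\sum_{i\ge1}U_i\Big)\ln\frac r\lambda+\sum_{i\ge1}U_i\ln\frac\lambda{u_i^r}.$$
All logarithms are nonnegative. In the second term, $\sum_{i\ge1}U_i\le r-w_0=\sum_{i\ge1}u_i^r$. In the third term, only indices with $w_i<\lambda$ contribute, and for them $\mathbf EU_i\le w_i=u^r_i$. So the expectation is at most $\sum_{i\ge0}u_i^r\ln(r/u_i^r)=G(r)$. $\Box$

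Our last lemma gives the cost of one turn. Suppose that the truth is a fair coin. One model predicts $\frac{1+\varepsilon}2$, while all others, of total relative weight $A$, predict $\frac12$. In each step, the relative weight $u$ of the deviating model is multiplied by $1\pm\varepsilon$, and the expected loss is $\frac{\varepsilon^2}4\cdot\frac u{A+u}$. Define
$$g(z)=(1+z)\ln(1+z)-z\ln z,\qquad g(0)=0.$$
Then $g'(z)=\ln(1+1/z)$, $g''(z)=-1/(z(1+z))$, and $0\le g(z)\le1+\ln(1+z)$.

**Lemma 5.** *Let $a,A>0$, $b\ge0$ and $0<\varepsilon<1$. Let $X_0=a$, and let $X_{t+1}=(1\pm\varepsilon)X_t$ with independent fair signs. Let $\tau=\inf\{t\geq 0:X_t\le b\}$. Then*
$$\frac{\varepsilon^2}4\,\mathbf E\sum_{0\le t<\tau}\frac{X_t}{A+X_t}\ \ge\ \frac{(1-\varepsilon)^2}2\,\big[g(a/A)-g(b/A)\big].$$

**Proof.** For $z>0$, Taylor's theorem gives some $\zeta\ge(1-\varepsilon)z$ such that
$$g(z)-\frac{g(z+\varepsilon z)+g(z-\varepsilon z)}2=\frac{\varepsilon^2z^2}{2\zeta(1+\zeta)}\le\frac{\varepsilon^2}{2(1-\varepsilon)^2}\cdot\frac z{1+z}.$$
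Apply this to $Z_t=X_t/A$ and sum over $t<\tau\wedge n$. It follows that the left-hand side of the assertion is at least
$$\tfrac12(1-\varepsilon)^2\big[g(a/A)-\mathbf E\,g(Z_{\tau\wedge n})\big].$$
The random walk $\ln Z_t$ has negative drift, so $Z_t\to0$ almost surely. Hence $Z_{\tau\wedge n}$ converges to a limit of at most $b/A$, also in the case $b=0$. Moreover $\mathbf EZ_{\tau\wedge n}=a/A$ and $g(z)^2=O(1+z)$, so the variables $g(Z_{\tau\wedge n})$ are uniformly integrable. Letting $n\to\infty$ completes the proof. $\Box$

## 3 Lower Bounds

We start with Bernoulli classes, where each false model gets one turn. The construction is that of [PH04, Proposition 5], with the scales spread further apart. The false models may be numbered in any order.

**Proposition 6.** *Let $w$ be any prior, $A_k=w_0+\sum_{j>k}w_j$, and $0<\delta<\frac16$. There are Bernoulli parameters $\vartheta_1>\vartheta_2>\ldots>\vartheta_0=\frac12$ such that*
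$$S\ \ge\ \frac{1-6\delta}2\sum_{k\ge1}g\Big(\frac{w_k}{A_k}\Big)\ \ge\ \frac{1-6\delta}2\,H(w).$$

**Proof.** Write $g_k=g(w_k/A_k)>0$ and $u_k(t)=u_k(x_{1:t})$. We set $\vartheta_k=\frac{1+\varepsilon_k}2$, and choose $\varepsilon_k>0$ together with times $n_k$ by induction. To start the induction, put $\varepsilon_0=\delta$ and $n_0=0$; the true parameter remains $\frac12$.

Suppose that $\varepsilon_j$ and $n_j$ are fixed for $j<k$. Let $E_{k,t}$ be the event $\sum_{1\le j<k}u_j(t)>\delta A_k$, and let $\beta_k=\sum_{t\ge0}\mathbf P(E_{k,t})$. By Markov's inequality applied to square roots,
$$\mathbf P(E_{k,t})\le\frac1{\sqrt{\delta A_k}}\sum_{1\le j<k}\sqrt{w_j}\,\Big(\frac{\sqrt{1+\varepsilon_j}+\sqrt{1-\varepsilon_j}}2\Big)^t .$$
So $\beta_k$ is finite, and it does not depend on $\varepsilon_k$. Choose $\varepsilon_k<\varepsilon_{k-1}$ so small that
$$\varepsilon_k^2\beta_k\le2\delta g_k\qquad\text{and}\qquad(1+\varepsilon_k)^{n_{k-1}}\le1+\delta.$$
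By Lemma 5 with $b=0$, we can then choose $n_k$ such that
$$\frac{\varepsilon_k^2}4\sum_{t\le n_k}\mathbf E\frac{u_k(t)}{A_k+u_k(t)}\ge\frac{(1-\delta)^3}2\,g_k.$$

Now consider the complete class. For $t\le n_k$ and $j>k$ we have $u_j(t)\le(1+\delta)w_j$. Outside $E_{k,t}$, this implies $R(x_{1:t})\le u_k(t)+(1+2\delta)A_k$. Therefore
$$w_k(x_{1:t})\ge\frac1{1+2\delta}\cdot\frac{u_k(t)}{A_k+u_k(t)}-\mathbf 1[E_{k,t}]\qquad(t\le n_k).$$
Each draw of model $k$ costs $\varepsilon_k^2/4$. So its contribution to $S$ is at least
$$\Big(\frac{(1-\delta)^3}{1+2\delta}-\delta\Big)\frac{g_k}2\ge\frac{1-6\delta}2\,g_k.$$
Summing over $k$ gives the first inequality. For the second, use $A_{k-1}=A_k+w_k$ to obtain
$$g_k\ge A_kg_k=w_k\ln w_k^{-1}+A_k\ln A_k^{-1}-A_{k-1}\ln A_{k-1}^{-1}.$$
The right-hand sides sum to $H(w)$, because $A_0=1$ and $A_k$ decreases to $w_0$. $\Box$

If $w_k/A_k=2^{-\Delta}\le1$, then the $k$th turn contributes a term of order $2^{-\Delta}(1+\Delta)$. This may be compared with the terms $2^{-\Delta}\sqrt\Delta$ in the MDL bound of [PH04, Theorem 8]. The factor $1+\Delta$ explains why entropy appears. A false model multiplies its weight by $2^j$ with probability about $2^{-j}$, so each $j\le\Delta$ contributes equally to the expected loss.

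A Bernoulli model cannot stop deviating once its turn has begun. A general measure can, and so it can take many turns.

**Theorem 7.** *For every prior $w$,*
$$S^*(w)\ge\max\big\{\tfrac12\Psi,\ \tfrac38(\Psi+L)\big\}.$$
*This holds even if the supremum is restricted to the binary alphabet, with the fair coin as the true distribution.*

**Proof.** Fix $0<\gamma<1$ and $m\ge1$, and let $\lambda_j=\gamma^j\lambda^*$. We first define a deterministic schedule which acts on *nominal* weights, initially equal to $w$. It has rounds $j=1,\ldots,m$. In round $j$, the finitely many indices $i\ge1$ with $w_i>\lambda_j$ take one turn each. The turn of $i$ lowers its nominal weight from $a=\min\{w_i,\lambda_{j-1}\}$ to $b=\lambda_j$. Let $A$ be the sum of all other nominal weights during this turn, including $w_0$.

For $0<\varepsilon<1$, the following class carries out the schedule. Let $\mu$ be the fair coin. During a turn of $i$, model $i$ gives probability $\frac{1+\varepsilon}2$ to the symbol 1, and all other models give $\frac12$. The turn ends as soon as $u_i(x)\le b$, and the next one begins. After the last turn, each model $i\ge1$ predicts $\frac12+\frac1{i+2}$, which only serves to make the models distinct. The current turn is a function of the observed string, so this defines measures. Every turn ends with probability one.

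When a model is not taking a turn, its relative weight lies between $1-\varepsilon$ times its nominal weight and its nominal weight. So a turn starts with $u_i\ge(1-\varepsilon)a$, and the other relative weights sum to at most $A$. By Lemma 5, applied conditionally on the past, its expected loss is at least
$$\tfrac12(1-\varepsilon)^2\big[g\big((1-\varepsilon)a/A\big)-g(b/A)\big].$$
There are finitely many turns. Letting $\varepsilon\to0$, we obtain
$$2S^*(w)\ge\sum_{\text{turns}}\big[g(a/A)-g(b/A)\big].\tag{5}$$

Let $\varphi(s)=s/(1-e^{-s})=\big(\int_0^1e^{-sv}dv\big)^{-1}$. This function is positive and increasing on $\mathbb R$. Substituting $r=A+y$ shows that
$$g(a/A)-g(b/A)=\int_b^a\frac1A\ln\frac{A+y}y\,dy=\int_{A+b}^{A+a}\varphi\Big(\ln\frac r{r-A}\Big)\frac{dr}r.$$
The intervals $[A+b,A+a]$ belonging to round $j$ partition $[r(\lambda_j),r(\lambda_{j-1})]$, up to endpoints. On each of them $r-A\le\lambda_{j-1}\le\lambda(r)/\gamma$. Hence (5) yields
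$$2S^*(w)\ge\int_{r(\lambda_m)}^1\varphi\Big(\ln\frac{\gamma r}{\lambda(r)}\Big)\frac{dr}r.$$
Let first $m\to\infty$ and then $\gamma\to1$. By monotone convergence,
$$2S^*(w)\ge\int_{w_0}^1\varphi\Big(\ln\frac r{\lambda(r)}\Big)\frac{dr}r.$$

Since $\int_{w_0}^1dr/r=L$, it remains to check that $\varphi(s)\ge s$ and $\varphi(s)\ge\frac34(1+s)$ for $s>0$. The first inequality is clear. The second is equivalent to $(1-\frac s3)e^s\le1+s$. We have
$$\Big(1-\frac s3\Big)e^s=\sum_{k\ge0}\Big(1-\frac k3\Big)\frac{s^k}{k!}\le1+\frac{2s}3+\frac s3\Big(\frac s2-\frac{s^3}{24}\Big),$$
and the last bracket is at most $\frac23$. $\Box$

An infinite total loss does not by itself exclude convergence. The next result shows that convergence does fail, even in a classification problem with i.i.d. data. The class is similar in spirit to the densities supported on half of the sample space in the counterexamples of [BSW99, Zha06].

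**Proposition 8.** *Let the inputs $z_1,z_2,\ldots$ be i.i.d. uniform on $[0,1]$. Under the true model, the labels $x_t$ are fair coin flips independent of the inputs. Model $i\ge1$ asserts that $x_t$ is the $i$th binary digit of $z_t$. If $H(w)=\infty$, then for almost every input sequence, with probability one, $\ell_t=\frac14$ for infinitely many $t$.*

**Proof.** We treat both inputs and labels as random and apply Fubini's theorem at the end. Let $B_{i,t}$ be the indicator that $x_t$ equals the $i$th digit of $z_t$. These are independent fair bits, and
$$u_i(x_{1:t})=w_i2^tB_{i,1}\cdots B_{i,t}.$$
Let $m_i=\lceil\log_2w_i^{-1}\rceil$ and $Y_i=\sum_{0\le t<m_i}u_i(x_{1:t})$. The variables $Y_i$ are independent, take values in $[0,2]$, and satisfy
$$\sum_{i\ge1}\mathbf EY_i=\sum_{i\ge1}w_im_i=\infty.$$
Since $e^{-y}\le1-y/3$ on $[0,2]$, we get $\mathbf E\exp(-\sum_iY_i)=0$. So $\sum_iY_i=\infty$ almost surely. By (1), which holds for each fixed input sequence,
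$$\sum_{t\ge0}\sum_{i\ge1}w_i(x_{1:t})\ \ge\ \frac{\sum_iY_i}{\sup_tR(x_{1:t})}=\infty\quad\text{almost surely.}$$
Given the data, the draws are independent. By the second Borel-Cantelli lemma, a false model is drawn infinitely often. Every false model predicts with certainty and so has loss $\frac14$. $\Box$

## 4 Upper Bound

We now show that the schedule of Theorem 7 is nearly the worst that can happen. The relevant quantity is the expected *information gain* of the next symbol,
$$I(x)=\sum_iw_i(x)\,D\big(\nu_i(\cdot|x)\,\|\,\xi(\cdot|x)\big).$$
Its total under $\xi$ is at most $H(w)$. The usual way to pass to $\mu$ is the inequality $\mu\le\xi/w_0$, which gives $H(w)/w_0$ (compare [Pol08, OLH13]). We instead change the measure separately for each level of $R$.

**Theorem 9.** *For every class and every prior, $\sum_x\mu(x)I(x)\le\Psi$. Consequently,*
$$S\le\tfrac12(\Psi+L).$$

**Proof.** Fix $x$ with $\xi(x)>0$. Draw an index from the posterior at $x$, and continue $x$ according to the corresponding model. By the chain rule, the mutual information between the index and the next $n$ symbols is the sum of $\xi(y)I(y)/\xi(x)$ over all $y$ that extend $x$ by fewer than $n$ symbols. It is at most the entropy of the index. Letting $n\to\infty$, we get
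$$\sum_{y\succeq x}\xi(y)I(y)\le\xi(x)\,H\big((w_i(x))_i\big).\tag{6}$$
If $\mu(x)>0$, then the right-hand side equals $\mu(x)\,\mathcal H(u(x))$.

For $w_0<r\le1$, let $Q_r$ be the set of strings $y$ with $\mu(y)>0$ and $R(y)\le r$. Let $M_r$ be the set of its minimal elements in the prefix order. Then $M_r$ is prefix-free.

For a sequence drawn from $\mu$, put $U=u(x)$ if it has a prefix $x\in M_r$, and $U=(w_0,0,0,\ldots)$ otherwise. Then $U_0=w_0$ and $|U|\le r$. For $i\ge1$,
$$\mathbf EU_i=w_i\sum_{x\in M_r}\nu_i(x)\le w_i.$$
So (6) and Lemma 4 give
$$\sum_{y\in Q_r}\xi(y)I(y)\le\sum_{x\in M_r}\mu(x)\,\mathcal H(u(x))=\mathbf E\,\mathcal H(U)\le G(r).\tag{7}$$

Now write $\mu(y)=\xi(y)/R(y)$ and apply (4) with $s=R(y)$. Using (6) for the empty string, then (7), and finally Lemma 3 (ii), we obtain
$$\sum_y\mu(y)I(y)\le\sum_y\xi(y)I(y)+\int_{w_0}^1\sum_{y\in Q_r}\xi(y)I(y)\,\frac{dr}{r^2}\le H(w)+\int_{w_0}^1G(r)\frac{dr}{r^2}=\Psi.$$

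For the second assertion, note that $\xi(\cdot|x)$ is the posterior mean of the predictions $\nu_i(\cdot|x)$. Hence
$$\sum_iw_i(x)\,\ell\big(\nu_i(\cdot|x),\mu(\cdot|x)\big)=\sum_iw_i(x)\,\ell\big(\nu_i(\cdot|x),\xi(\cdot|x)\big)+\ell\big(\mu(\cdot|x),\xi(\cdot|x)\big).$$
By (2), this is at most $\frac12I(x)+\frac12D\big(\mu(\cdot|x)\|\xi(\cdot|x)\big)$. Multiply by $\mu(x)$, sum over $x$, and apply Theorem 1. $\Box$

The squared Hellinger distance $\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$ is also at most $D(p\|q)$. By the triangle inequality, the total expected Hellinger loss is therefore at most $(\sqrt\Psi+\sqrt L)^2$.

Theorems 7 and 9 answer the second question of the introduction. The answer to the first is now immediate.

**Corollary 10.** *For a prior $w$, the following are equivalent.*

(i) $H(w)<\infty$.

(ii) *The total expected loss is finite for every class.*

(iii) *The total expected loss is finite for every Bernoulli class.*

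(iv) *For every class, $\ell_t\to0$ with probability one.*

**Proof.** By Theorem 9 and Lemma 3 (iii), (i) implies (ii). Clearly (ii) implies (iii) and (iv). If (i) fails, then (iii) fails by Proposition 6, and (iv) fails by Proposition 8. $\Box$

## 5 Particular Priors

The substitution $y=w_0/r$ shows that
$$0\le\int_{w_0}^1\ln\frac r{r-w_0}\,\frac{dr}r\le\int_0^1\ln\frac1{1-y}\,\frac{dy}y=\frac{\pi^2}6.\tag{8}$$
If there are $M$ false models, all of the same weight, then $\lambda(r)=(r-w_0)/M$. In this case (8) gives
$$L\ln M\le\Psi\le L\ln M+\pi^2/6.\tag{9}$$

**Corollary 11.** *For the uniform prior on $N$ models, $S^*(w)=\frac12\ln^2N+O(\ln N)$. For any prior on $N$ models in which the true model has the smallest weight, $S^*(w)\ge\frac12\ln^2N$, and some Bernoulli class has $S\ge\frac14\ln^2N$.*

**Proof.** The first assertion follows from (9) and Theorems 7 and 9.

Now let $w_1\ge\ldots\ge w_{N-1}\ge w_0$. For $w_0<r\le Nw_0$ we have $\lambda(r)=(r-w_0)/(N-1)\le r/N$. Integrating over this range gives $\Psi\ge\ln^2N$.

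In Proposition 6 we have $A_k\le(N-k)w_k$. Therefore
$$\sum_kg\Big(\frac{w_k}{A_k}\Big)\ge\sum_{m=1}^{N-1}g\Big(\frac1m\Big)>\sum_{m=1}^{N-1}\frac{\ln(m+1)}m\ge\int_1^N\frac{\ln y}y\,dy=\tfrac12\ln^2N.$$
It remains to choose $\delta$ small enough. $\Box$

For infinite classes, fix a sequence of weights $v_1\ge v_2\ge\ldots>0$ with sum one. Let the true model be the one with weight $w_0=v_m$, and let $m$ grow. No choice of $v$ gives a bound of Solomonoff's form for all $m$.

**Corollary 12.** *For every such sequence, $S^*(w)/\ln w_0^{-1}\to\infty$ as $m\to\infty$.*

**Proof.** Fix $k$ and take $m$ so large that $w_0<v_{k+1}$. If $w_0<r\le v_{k+1}$, then $\lambda(r)<v_{k+1}$. So at least $k$ false weights are truncated, and $r\ge k\lambda(r)$. This gives $\Psi\ge\ln k\cdot\ln(v_{k+1}/w_0)$. Hence $\liminf_m\Psi/L\ge\ln k$ for every $k$, and Theorem 7 applies. $\Box$

**Example 13.** Put $s=r-w_0=\sum_{j\ne m}\min\{v_j,\lambda\}$, where $\lambda=\lambda(r)$. In the cases below, $v_{m+1}/v_m$ is bounded away from zero, so leaving out the $m$th term changes the sum by at most a constant factor. By (8), replacing $\ln r$ by $\ln s$ under the integral changes it by $O(1)$. We write $\asymp$ for equality up to factors independent of $m$ and $r$, and take $m$ large.

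(a) For $v_j=2^{-j}$ we have $s\asymp\lambda\ln(1/\lambda)$, so $s/\lambda\asymp\ln(e/s)$. Hence
$$S^*(w)=\tfrac12L\ln L+O(L).$$

(b) For $v_j\propto j^{-b}$ with $b>1$ we have $s\asymp\lambda^{1-1/b}$, so $s/\lambda\asymp s^{-1/(b-1)}$. Hence
$$S^*(w)=\frac{L^2}{4(b-1)}+O(L).$$

(c) For $v_j\propto j^{-1}\ln^{-b}(j+1)$ with $b>1$ we have $\ln(1/\lambda)\asymp s^{-1/(b-1)}$. If $b>2$, then
$$S^*(w)\asymp w_0^{-1/(b-1)}.$$
If $b\le2$, then the entropy is infinite and almost sure convergence can fail.

We finally compare $\Psi$ with Poland's entropy potential
$$\Pi=\sup\big\{H(u/|u|):\ u_0=w_0,\ 0\le u_i\le w_i\big\}.$$
Lemma 4, applied to constant vectors, gives $\Pi=\sup_rG(r)/r$. Lemma 3 (i) implies $\Psi\ge G(r)/r$ for every $r$. Together with Lemma 3 (ii), this yields
$$\Pi\le\Psi\le(1+L)\,\Pi.$$

Both ends occur. In Example 13 (c) with $b>2$ we have $G(2w_0)/(2w_0)\asymp w_0^{-1/(b-1)}$, so $S^*(w)\asymp\Pi$. Now keep $w_0$, but use $M$ equal false weights with $\ln M\asymp w_0^{-1/(b-1)}$. Then $\Pi\asymp\ln M$ has the same order as before, whereas $S^*(w)\asymp L\,\Pi$ by (9).

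So the orders of $\Pi$ and $w_0$ do not determine the order of the loss. Corollary 11 also shows that no bound $O(\Pi+L)$ is possible, even for Bernoulli classes.

## 6 The Universal Case

Let the class consist of all computable measures on binary sequences. Let the weights be proportional to $2^{-K(\nu)}$, where $K(\nu)$ is the length of a shortest program for $\nu$ on a universal prefix machine. This prior has infinite entropy. That alone does not decide convergence, because the class is now fixed and cannot be chosen to suit the prior. Nevertheless, there is a complete answer, and it does not depend on the machine.

We use the coding theorem [LV97]: if $m$ is a lower semicomputable nonnegative function on strings with $\sum_xm(x)\le1$, then $m(x)=O(2^{-K(x)})$.

**Theorem 14.** *Let $\mu$ be a computable measure. For $\mu$-almost every sequence $\omega$, the following holds with probability one over the draws. If $\mu(\{\omega\})>0$, then $\ell_t\to0$. If $\mu(\{\omega\})=0$, then $\ell_t\ge\frac14$ for infinitely many $t$.*

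**Proof.** Write $y_t=\omega_{1:t}$. If $\omega$ is an atom of $\mu$, then $\mu(\omega_{t+1}|y_t)\to1$ and
$$\sum_t\big(1-\xi(\omega_{t+1}|y_t)\big)\le-\ln\xi(\{\omega\})<\infty.$$
The left-hand side is the expectation, over the draws, of $\sum_t(1-\nu_{J_t}(\omega_{t+1}|y_t))$. So $\nu_{J_t}(\omega_{t+1}|y_t)\to1$ almost surely. This proves the first assertion.

For $\mu(y)>0$, let $a(y)$ be a symbol of least conditional probability, and let $p(y)=\mu(a(y)|y)\le\frac12$. Let $V$ be the set of sequences for which all $\mu(y_t)$ are positive and $\sum_tp(y_t)=\infty$. By Lévy's extension of the Borel-Cantelli lemma, almost every sequence outside $V$ has $\omega_{t+1}=a(y_t)$ only finitely often. For such a sequence the product $\prod_t\mu(\omega_{t+1}|y_t)$ is positive, so it is an atom. It therefore suffices to prove the second assertion for almost every $\omega\in V$.

We measure time by a computable approximation of $\sum_tp(y_t)$. The set $\{y:\mu(y)>0\}$ is computably enumerable. On it we can compute rationals $\tilde p(y)$ with
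$$0\le\tilde p(y)\le p(y)\le\tilde p(y)+2^{-|y|},$$
where $|y|$ is the length of $y$. Let $T(x)$ be the sum of $\tilde p(y)$ over the proper prefixes $y$ of $x$. Then $T(y_t)\to\infty$ on $V$.

For $n\ge1$, let $F_n$ be the set of minimal strings $x$ with $\mu(x)>0$ and $T(x)\ge n$. These sets are prefix-free and uniformly enumerable. So the coding theorem applies to
$$m(x)=\sum_{n\ge1}\frac{\mu(x)\,\mathbf 1[x\in F_n]}{n(n+1)}.$$
The point masses on the sequences $x10^\infty$ are distinct computable measures, of complexity at most $K(x)+O(1)$. Hence they have prior weights at least $c\,m(x)$, for some constant $c>0$.

Let $f(x)=\mu(V|x)$, with $f(x)=0$ if $\mu(x)=0$. Fix $y$ with $\mu(y)>0$, and put $y'=y\,a(y)$. If $n>T(y)$, then every sequence in $V$ that starts with $y'$ has a prefix $x\in F_n$ with $x\succeq y'$. Therefore
$$\sum_{x\succeq y'}m(x)\ge\mu(y')f(y')\sum_{n>T(y)}\frac1{n(n+1)}\ge\frac{\mu(y)\,p(y)\,f(y')}{1+T(y)}.$$
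After $y$, each of the corresponding point masses predicts $a(y)$ with certainty, and so has loss at least $\frac14$. Dividing their total weight by $\xi(y)$ gives
$$\mathbf P\big(\ell_t\ge\tfrac14\,\big|\,\omega\big)\ge\frac{c\,f(y_t')}{R(y_t)}\cdot\frac{p(y_t)}{1+T(y_t)}.\tag{10}$$

We show that these probabilities have infinite sum. On $V$,
$$\sum_t\frac{p(y_t)}{1+T(y_t)}\ge\sum_t\ln\frac{1+T(y_{t+1})}{1+T(y_t)}=\infty.\tag{11}$$
The process $f(y_t)$ is a martingale with values in $[0,1]$, and it tends to 1 almost everywhere on $V$. Its increments are orthogonal, so
$$\mathbf E\sum_tp(y_t)\big(f(y_t')-f(y_t)\big)^2\le\sum_t\mathbf E\big(f(y_{t+1})-f(y_t)\big)^2\le1.$$
Consequently, almost everywhere on $V$, the sum of $p(y_t)$ over the times with $f(y'_t)<\frac12$ is finite. Removing these times leaves (11) divergent. By (1), the right-hand sides of (10) thus have infinite sum. The second Borel-Cantelli lemma completes the proof. $\Box$

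In particular, posterior sampling with the universal prior does not converge on the flips of a fair coin. The Bayes mixture and MDL, with the same class and the same prior, both converge almost surely [Sol78, PH05].

## 7 Discussion and Conclusions

For $N$ equally weighted models, the three uses of the posterior have three different worst-case losses. Averaging has order $\ln N$, sampling has order $\ln^2N$, and maximizing has order $N$. The last two lower bounds come from the same kind of class, namely Bernoulli parameters that accumulate at the true one. For infinite classes, sampling can be the worst of the three. It is the only one whose convergence depends on the tail of the prior.

These effects are specific to the exact posterior. Suppose that one samples with weights proportional to $w_i\sqrt{\nu_i(x)}$ instead, as in the theory of fractional posteriors [WH01, Zha06]. The quantity $\ln\sum_iw_i\sqrt{\nu_i(x)/\mu(x)}$ starts at 0 and never falls below $-L$. By Jensen's inequality, its expected decrease in each step is at least half the expected Hellinger loss. So this standard argument gives a total of at most $2L$ for every prior. Corollaries 10 and 12 show that no such bound holds without tempering.

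The bound on the information gain in Theorem 9 may be useful elsewhere. It applies to an agent with any fixed policy, since actions can be included in the sequence as symbols on which all models agree. It then replaces the bound $H(w)/w_0$ used for knowledge-seeking agents [OLH13]. For the uniform prior, this is an improvement from $N\ln N$ to $\ln^2N+O(1)$.

One question remains open. For i.i.d. classes, we have determined when the worst-case loss is finite, and its order for equal weights, but not its order for every prior. The construction of Theorem 7 needs models that interrupt their turns. For geometric weights it gives order $L\ln L$, whereas Proposition 6, with the weights in decreasing order, gives only order $L$. Is one turn per model the worst case among i.i.d. classes, up to a constant factor?
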